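\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\tI}{\mathtt{I}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tD}{\mathtt{D}}

\title[Multi-scale limits of L\'evy-driven tree networks]
{A short proof of the multi-scale limit theorems for
L\'evy-driven tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a tree of fluid queues with ordered service rates, whose root is fed
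by a centered spectrally positive L\'evy process. Let the rates all tend to
infinity, or all to zero, with convergent ratios. For a Laplace exponent that is
asymptotically a power of index $\alpha>1$, D\k{e}bicki, Kriukov and Mandjes
found the limit of the scaled stationary workload, and showed that groups of
queues with rates of different orders become independent. We give one short
proof of their two theorems, under the same assumptions. The workload transform
is written as a product with one factor per node, each a ratio of two chord
slopes of a convex function. Chord slopes are stable under pointwise convergence
of convex functions, so the factors converge one by one. The proof uses no
Wiener--Hopf theory and no second-order expansion.

\medskip\noindent
{\sc Keywords.} Fluid networks $\circ$ L\'evy input $\circ$ Light and heavy
traffic $\circ$ Convexity
\end{abstract}

\maketitle

\section{Introduction}

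A buffer that receives a centered L\'evy process $J(\cdot)$ and is drained at
rate $c>0$ has a stationary content distributed as
\[
 M(c):=\sup_{t\geqslant0}\bigl(J(t)-ct\bigr).
\]
The same suprema describe networks. For buffers in series with rates
$c_1>\dots>c_n$, the content of buffer $j\geqslant2$ is $M(c_j)-M(c_{j-1})$. In
a \emph{tree network}, where output may be split but streams never merge, every
downstream workload is again a multiple of a difference of two such suprema.

When $J(\cdot)$ has no negative jumps, the joint Laplace--Stieltjes transform
(LST) of these variables is known. The study of tandem systems goes back to
Kella and Whitt \cite{KWtandem} and Kella \cite{Kella}. D\k{e}bicki, Dieker and
Rolski \cite{DDR} obtained a quasi-product formula by splitting paths at their
maxima, and Kella and Boxma \cite{KB} treated dependent inputs by martingale
methods.

Koops, Boxma and Mandjes \cite{KBM} found heavy-traffic limits for two buffers
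in series. Asymptotic independence of queues operating on different scales was
proved by Dai, Glynn and Xu \cite{DGX} for generalized Jackson networks, and by
Kriukov, D\k{e}bicki and Mandjes \cite{KDM} for trees with Gaussian input. For
trees with spectrally positive input and ordered rates, D\k{e}bicki, Kriukov and
Mandjes \cite[Theorems 3.1 and 3.2]{DKM} computed the limiting LST in light and
in heavy traffic, assuming that the ratios of the rates converge and that the
Laplace exponent is asymptotically a power.

\medskip\noindent
\emph{Scope \& contribution ---}
We give a simpler proof of these last two theorems. The proof in \cite{DKM}
obtains the exact LST from the splitting theorem \cite[Theorem 3.1]{DDR} and the
Wiener--Hopf factorization \cite[Theorem VII.4]{Bertoin}. It then expands five
kinds of terms, distinguishing whether consecutive nodes share a scale. Where
the scale changes, a leading term cancels and a second-order expansion is
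needed. Zeros of the denominators in the limit require a further argument.

We group the terms of the exact LST so that node $j$ contributes the factor
\[
 \frac{\psi_j[\theta_j,x_{j+1}]}{\psi_j[\theta_j,x_j]},
 \qquad\text{where}\quad
 \psi[a,b]=\frac{\psi(b)-\psi(a)}{b-a}
\]
and $\psi_j$ is the Laplace exponent of $J(t)-c_jt$. Both slopes are at least
$c_j$, so nothing cancels and no denominator vanishes. After rescaling, $\psi_j$
converges pointwise, and by convexity its slopes converge too. This single
argument covers every node, every argument of the LST, and both traffic regimes.

The contribution is this grouping and the passage to the limit that it permits.
The exact LST, Lemma~\ref{lem:exact}, is a rearrangement of known formulas; see
\cite[Theorem 6.1]{DDR} and \cite[Lemma 5.1]{DKM}. We nevertheless prove it in
full, because in slope form it follows from one integration by parts and an
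induction. The martingale in that proof is due to Kella and Whitt \cite{KW}. Its
use for ordered queues, with evaluation at a root of the exponent, follows
\cite{Kella} and \cite[Theorem 1]{KB}. The removal of an unknown factor by
specializing one argument appears in the proof of \cite[Proposition 3.1]{DDR}.

\medskip\noindent
\emph{Outline ---}
Section~\ref{sec:model} sets up the network, Section~\ref{sec:main} states the
theorem, and Section~\ref{sec:examples} evaluates the limit in two cases. The
theorem is proved in Section~\ref{sec:proof} from two lemmas, whose proofs make
up Appendix~\ref{app}.

\section{Model, assumptions and notation}\label{sec:model}

The setting is that of \cite[Section 2]{DKM}. We write $\R_+=[0,\infty)$.

\subsection{Model and assumptions}
There are $n$ nodes. Node $1$ receives the input $J(\cdot)$, node $i$ works at
rate $r_i=r_i(u)$, and a fraction $p_{ij}$ of its output is sent to node $j$.
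Let $P=(p_{ij})$, and let $\hat{\vk p}$ be the first column of
$(I-P^\top)^{-1}$. The standing assumptions are these.
\begin{itemize}
\item[\textbf{P}:] The L\'evy process $J(\cdot)$ has no negative jumps, and
 $\E{J(1)}=0$.
\item[\textbf{N1}:] $P$ is non-negative and strictly upper triangular, and each
 column $i\geqslant2$ has a single positive entry $p_{i'i}$.
\item[\textbf{N2}:] $r_1(u)/\hat p_1>\dots>r_n(u)/\hat p_n>0$ for all $u>0$.
\item[\textbf{R}:] For $i>j$, the ratio $r_i(u)/r_j(u)$ has a limit in $[0,1]$
 as $u\to\infty$.
\end{itemize}
Thus $i'$ is the parent of $i$, and $\hat p_1=1$, $\hat p_i=p_{i'i}\hat p_{i'}$.
Put $1':=0$ and
\[
 c_j:=r_j/\hat p_j,\qquad M_j:=M(c_j),\qquad M_0:=0.
\]
As in \cite[Eqn.~(1)]{DKM}, the object of study is the stationary workload
vector $\vk Q_u$, whose law is that of
$(I-P^\top)(\hat p_1M_1,\dots,\hat p_nM_n)^\top$; see also \cite{DDR}. In
coordinates, we may take
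\begin{equation}\label{eq:Q}
 Q_{u,i}=\hat p_i\,(M_i-M_{i'}),\qquad i=1,\dots,n.
\end{equation}

Let $\varphi(s):=\log\E{e^{-sJ(1)}}$ for $s\geqslant0$. Under \textbf{P} this
function is finite, convex and continuously differentiable, with
$\varphi(0)=\varphi'(0)=0$. We set $\varphi(s):=0$ for $s<0$, which makes
$\varphi$ convex, non-decreasing and continuously differentiable on all of $\R$.

\emph{Light traffic} means that every $r_i(u)\to\infty$, and \emph{heavy
traffic} that every $r_i(u)\to0$. The corresponding conditions on the input are,
for some $\alpha>1$ and $\fC>0$,
\begin{itemize}
\item[\textbf{L}:] $\varphi(s)/s^\alpha\to\fC$ as $s\to\infty$;
\item[\textbf{H}:] $\varphi(s)/s^\alpha\to\fC$ as $s\downarrow0$.
\end{itemize}
In \cite{DKM} these are printed with $\fC<0$. That is a misprint, as
$\varphi\geqslant0$; the definitions and examples there use a positive constant.
Throughout, $\beta:=1/(\alpha-1)$, so that $\alpha\beta=\beta+1$.

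\subsection{Notation}\label{sec:notation}
For a continuously differentiable convex function $g$ on $\R$, define the
\emph{chord slope}
\[
 g[a,b]:=\int_0^1g'\bigl((1-t)a+tb\bigr)\,\td t,
 \qquad\text{so that}\qquad g(b)-g(a)=(b-a)\,g[a,b].
\]
It is symmetric, continuous, and non-decreasing in each of $a$ and $b$.

Let $\tS_j:=\{i: i'<j\leqslant i\}$, and let $\tD_j:=\{i:i'=j\}$ be the set of
children of $j$. From the definitions, $\tS_{j+1}$ is the disjoint union of
$\tS_j\setminus\{j\}$ and $\tD_j$.

By \textbf{R}, the nodes fall into consecutive intervals $\tI_1,\dots,\tI_m$,
called \emph{classes}, on each of which the rates have the same order. For the
class $\tI_k=\{q,\dots,z\}$ choose a reference rate $\rho_k(u)$, for instance
$r_q(u)$, such that
\begin{equation}\label{eq:rates}
 \frac{r_i(u)}{\rho_k(u)}\to\fr_i\in(0,1]\quad(q\leqslant i\leqslant z),
 \qquad \frac{r_i(u)}{\rho_k(u)}\to0\quad(i>z).
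\end{equation}
The remaining notation refers to one such class and to a vector
$\vk w\in\R_+^{\tI_k}$. For $j\in\tI_k$ put
\begin{gather*}
 \bar c_j:=\frac{\fr_j}{\hat p_j},\qquad
 \bar x_j:=\sum_{i\in\tS_j\cap\tI_k}\hat p_iw_i,\qquad
 \bar\kappa_j:=\sum_{l=j+1}^{z}(\bar c_{l-1}-\bar c_l)\,\bar x_l,\\
 \bar\psi_j(s):=\bar c_js+\fC\max(s,0)^\alpha,\qquad
 \bar\theta_j:=\bar\psi_j^{-1}(\bar\kappa_j),
\end{gather*}
and set $\bar x_{z+1}:=0$. Finally, with
$\Psi_j(s):=\fr_js+\fC\hat p_j^\alpha s^\alpha$ on $\R_+$ and $q\leqslant j<z$,
let
\begin{gather*}
 \mathcal A_k:=\sum_{l\in\tI_k}\frac{\fr_l}{\hat p_l}
   \sum_{i\in\tD_l\cap\tI_k}\hat p_iw_i-\sum_{l\in\tI_k}\fr_lw_l
   -\fC\bar x_q^{\,\alpha},\\
 \mathcal C_j:=\Psi_j^{-1}(\bar\kappa_j)-\frac{\bar x_j}{\hat p_j},\qquad
 \mathcal D_j:=\Psi_j^{-1}(\bar\kappa_j)-\frac{\bar x_{j+1}}{\hat p_j}.
\end{gather*}
These are the constants of \cite[Eqns.~(11)--(15)]{DKM}, where $\bar\kappa_j$ is
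called $\mathcal F_j$.

\section{Main result}\label{sec:main}

Let $\vk Q^{r,u}$ have coordinates $r_i(u)^\beta Q_{u,i}$. The following
statement contains Theorems 3.1 and 3.2 of \cite{DKM}, which give the limit in
the form \eqref{eq:DKM}.

\begin{theo}\label{thm}
Assume {\rm\textbf{P}}, {\rm\textbf{N1}}, {\rm\textbf{N2}} and {\rm\textbf{R}}.
Suppose that the network is in light traffic and {\rm\textbf{L}} holds, or that
it is in heavy traffic and {\rm\textbf{H}} holds. Then for every
$\vk\omega\in\R_+^n$,
\begin{equation}\label{eq:limit}
 \lim_{u\to\infty}\E{e^{-\langle\vk\omega,\vk Q^{r,u}\rangle}}
 =\prod_{k=1}^mF_k\bigl((\fr_i^\beta\omega_i)_{i\in\tI_k}\bigr),
\end{equation}
where, for $\tI_k=\{q,\dots,z\}$, $F_k$ is the continuous function on
$\R_+^{\tI_k}$ given by
\begin{equation}\label{eq:F}
 F_k(\vk w):=\prod_{j=q}^{z}
 \frac{\bar\psi_j[\bar\theta_j,\bar x_{j+1}]}
      {\bar\psi_j[\bar\theta_j,\bar x_j]}.
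\end{equation}
Moreover,
\begin{equation}\label{eq:DKM}
 F_k(\vk w)=\frac{\fr_zw_z}{|\mathcal A_k|}
 \prod_{j=q}^{z-1}\frac{|\mathcal C_j|}{|\mathcal D_j|}
\end{equation}
whenever the denominators in \eqref{eq:DKM} are non-zero, which is the case for
Lebesgue-almost every $\vk w$.
\end{theo}

\begin{remark}
Where a denominator vanishes, \eqref{eq:DKM} is understood as a limit; see
\cite[Remark 3.4]{DKM}. By the theorem, \eqref{eq:F} is the unique continuous
extension of that quotient to the closed orthant.
\end{remark}

\begin{remark}
Each $F_k$ is continuous with $F_k(\vk 0)=1$. By the continuity theorem for
LSTs, $\vk Q^{r,u}$ therefore converges in distribution, and the blocks of the
limit indexed by $\tI_1,\dots,\tI_m$ are independent.
\end{remark}

\section{Examples}\label{sec:examples}

\emph{A node alone on its scale ---}
If $\tI_k=\{j\}$, then $\bar\theta_j=0$ and $\bar x_j=\hat p_jw_j$. The factor
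of this class in \eqref{eq:limit} is the Mittag-Leffler transform
\[
 F_k(\fr_j^\beta\omega_j)=\frac1{1+\fC\hat p_j^\alpha\omega_j^{\alpha-1}}.
\]

\medskip
\emph{Two nodes in series on one scale ---}
Take $n=2$, $p_{12}=1$, $\fr_1=1$ and $\fr_2=\gamma\in(0,1]$. Let $\alpha=2$, as
happens in heavy traffic when $J(1)$ has finite positive variance. Then
$\bar\psi_j[a,b]=\bar c_j+\fC(a+b)$ for $a,b\geqslant0$, so
\[
 F_1(w_1,w_2)=\frac{1+\fC(\bar\theta_1+w_2)}{1+\fC(\bar\theta_1+w_1)}
 \cdot\frac{\gamma}{\gamma+\fC w_2},
 \qquad \bar\theta_1+\fC\bar\theta_1^2=(1-\gamma)w_2,\quad\bar\theta_1\geqslant0.
\]
This expression remains valid on the curve $w_1=\bar\theta_1$ and on the axis
$w_2=0$, where \eqref{eq:DKM} reads $0/0$.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

We use two lemmas, both proved in Appendix~\ref{app}. The first gives the LST
for fixed rates.

\begin{lem}\label{lem:exact}
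Assume {\rm\textbf{P}}. Let $c_1>\dots>c_n>0$, $x_1,\dots,x_n\geqslant0$ and
$x_{n+1}:=0$. Put
\[
 \psi_j(s):=c_js+\varphi(s),\qquad
 \kappa_j:=\sum_{l=j+1}^n(c_{l-1}-c_l)\,x_l,\qquad
 \theta_j:=\psi_j^{-1}(\kappa_j)\geqslant0.
\]
Then
\begin{equation}\label{eq:exact}
 \E{e^{-\sum_{j=1}^nx_j(M_j-M_{j-1})}}
 =\prod_{j=1}^n\frac{\psi_j[\theta_j,x_{j+1}]}{\psi_j[\theta_j,x_j]}.
\end{equation}
\end{lem}

The second is elementary convex analysis; compare \cite[Theorem 25.7]{Rock}.

\begin{lem}\label{lem:convex}
Let $g_u$ and $g$ be increasing bijections of $\R$ that are convex and
continuously differentiable, with $g_u\to g$ pointwise. If $a_u\to a$ and
$b_u\to b$ in $\R$, then
\[
 g_u^{-1}(a_u)\to g^{-1}(a)\qquad\text{and}\qquad g_u[a_u,b_u]\to g[a,b].
\]
\end{lem}

\noindent\emph{--- From the tree to a tandem.}
In \eqref{eq:Q}, write $M_i-M_{i'}$ as the sum of $M_j-M_{j-1}$ over
$i'<j\leqslant i$. Then
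\[
 \langle\vk\omega,\vk Q^{r,u}\rangle=\sum_{j=1}^nx_j(M_j-M_{j-1}),
 \qquad x_j:=\sum_{i\in\tS_j}\hat p_i\,r_i^\beta\,\omega_i .
\]
So the LST of $\vk Q^{r,u}$ is the product \eqref{eq:exact}, in which $c_j$,
$x_j$, $\kappa_j$, $\theta_j$ and $\psi_j$ now depend on $u$.

\medskip\noindent\emph{--- The limit of one factor.}
Fix $j\in\tI_k=\{q,\dots,z\}$. Write $\rho=\rho_k(u)$, and take
$w_i=\fr_i^\beta\omega_i$ in Subsection~\ref{sec:notation}. Since
$\tS_l\subset\{l,\dots,n\}$, \eqref{eq:rates} shows that
$(c_l/\rho,\,x_l/\rho^\beta)$ tends to $(\bar c_l,\bar x_l)$ for $l\in\tI_k$,
and to $(0,0)$ for $l>z$. Hence
\begin{equation}\label{eq:args}
 x_j/\rho^\beta\to\bar x_j,\qquad x_{j+1}/\rho^\beta\to\bar x_{j+1},\qquad
 \kappa_j/\rho^{\beta+1}\to\bar\kappa_j .
\end{equation}
By \textbf{L} if $\rho\to\infty$, and by \textbf{H} if $\rho\to0$,
\[
 g_u(s):=\frac{\psi_j(\rho^\beta s)}{\rho^{\beta+1}}
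 =\frac{c_j}{\rho}\,s+\frac{\varphi(\rho^\beta s)}{\rho^{\alpha\beta}}
 \longrightarrow\bar\psi_j(s),\qquad s\in\R.
\]
Lemma~\ref{lem:convex} and \eqref{eq:args} give first
$\theta_j/\rho^\beta=g_u^{-1}(\kappa_j/\rho^{\beta+1})\to\bar\theta_j$, and then
\[
 \frac{\psi_j[\theta_j,x_{j+1}]}{\psi_j[\theta_j,x_j]}
 =\frac{g_u[\theta_j/\rho^\beta,\;x_{j+1}/\rho^\beta]}
       {g_u[\theta_j/\rho^\beta,\;x_j/\rho^\beta]}
 \longrightarrow
 \frac{\bar\psi_j[\bar\theta_j,\bar x_{j+1}]}
      {\bar\psi_j[\bar\theta_j,\bar x_j]}.
\]
Here we used that all slopes of $\bar\psi_j$ are at least $\bar c_j>0$, which
also shows that $F_k$ is positive and continuous. Multiplying over $j$ proves
\eqref{eq:limit}.

\medskip\noindent\emph{--- The quotient form.}
It remains to rewrite \eqref{eq:F} as \eqref{eq:DKM}. For $j\in\tI_k$ put
$a_j:=\bar\kappa_j-\bar\psi_j(\bar x_j)$. If $j<z$, then
$\bar\kappa_j-\bar c_j\bar x_{j+1}=\bar\kappa_{j+1}-\bar c_{j+1}\bar x_{j+1}$,
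so that $a_{j+1}=\bar\kappa_j-\bar\psi_j(\bar x_{j+1})$. As
$\bar\kappa_j=\bar\psi_j(\bar\theta_j)$ and
$\Psi_j^{-1}(\bar\kappa_j)=\bar\theta_j/\hat p_j$, we get
\begin{equation}\label{eq:a}
 a_j=\hat p_j\,\mathcal C_j\,\bar\psi_j[\bar\theta_j,\bar x_j],\qquad
 a_{j+1}=\hat p_j\,\mathcal D_j\,\bar\psi_j[\bar\theta_j,\bar x_{j+1}],
 \qquad q\leqslant j<z.
\end{equation}
Summation by parts and the identity
$\bar x_{l+1}-\bar x_l=\sum_{i\in\tD_l\cap\tI_k}\hat p_iw_i-\hat p_lw_l$ give
\[
 a_q=\sum_{l=q}^z\bar c_l(\bar x_{l+1}-\bar x_l)-\fC\bar x_q^{\,\alpha}
 =\mathcal A_k .
\]
Thus the denominators in \eqref{eq:DKM} are all non-zero exactly when
$a_q,\dots,a_z$ are. This holds for almost every $\vk w$, because $a_j$ is
strictly decreasing in $w_j$ (which occurs in $\bar x_j$ but not in
$\bar\kappa_j$).

For such $\vk w$ and $j<z$, the $j$-th factor of \eqref{eq:F} equals
$a_{j+1}\mathcal C_j/(a_j\mathcal D_j)$, by \eqref{eq:a}. Since
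$\bar\theta_z=\bar x_{z+1}=0$, the last factor equals
$\bar c_z\bar x_z/\bar\psi_z(\bar x_z)=-\fr_zw_z/a_z$. The product telescopes to
\[
 F_k(\vk w)=-\frac{\fr_zw_z}{\mathcal A_k}
 \prod_{j=q}^{z-1}\frac{\mathcal C_j}{\mathcal D_j}.
\]
As $F_k>0$, taking absolute values gives \eqref{eq:DKM}. \qed

\appendix
\section{}\label{app}

\subsection{Proof of Lemma \ref{lem:exact}}
Extend $J(\cdot)$ to a c\`adl\`ag process on $\R$ with stationary independent
increments and $J(0)=0$. For $t\geqslant0$ we use the usual augmentation of the
filtration $\sigma(J(v):v\leqslant t)$. Set $W_0:=0$ and, for $l=1,\dots,n$,
\begin{align*}
 L_l(t)&:=\sup_{-\infty<v\leqslant t}\bigl(c_lv-J(v)\bigr),\\
 W_l(t)&:=J(t)-c_lt+L_l(t)=\sup_{s\geqslant0}\bigl(J(t)-J(t-s)-c_ls\bigr).
\end{align*}
These are finite by the law of large numbers. The last expression shows that
$0\leqslant W_1\leqslant\dots\leqslant W_n$ and, by time reversal, that
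$(W_1(t),\dots,W_n(t))$ has the law of $(M_1,\dots,M_n)$ for each $t$. Since
$J(\cdot)$ has no negative jumps, the running supremum $L_l$ is continuous. It
grows only when $W_l=0$, and hence
\begin{equation}\label{eq:support}
 W_1(t)=0\quad\text{for $\td L_l$-almost every $t$},\qquad l=1,\dots,n.
\end{equation}

Fix $x_2,\dots,x_n$, and with them $\kappa_1$ and $\theta_1$. Let $f(x_1)$ be
the left side of \eqref{eq:exact}, a continuous function of $x_1\geqslant0$.
Then $f(x_1)=\E{e^{-Y(t)}}$ for each $t$, where
\[
 Y:=\sum_{l=1}^nx_l(W_l-W_{l-1})=\sum_{l=1}^n(x_l-x_{l+1})W_l\geqslant0.
\]
Inserting the definition of $W_l$ gives $e^{-Y}=Ne^V$, with
\[
 N(t):=e^{-x_1J(t)-\varphi(x_1)t},\qquad
 V(t):=\bigl(\psi_1(x_1)-\kappa_1\bigr)t-\sum_{l=1}^n(x_l-x_{l+1})L_l(t).
\]
Here $N$ is a martingale, and $V$ is adapted, continuous and of finite
variation. Integration by parts shows that
\[
 e^{-Y(t)}-e^{-Y(0)}-\int_0^te^{-Y}\,\td V=\int_0^te^{V}\,\td N
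\]
is a local martingale. On $[0,1]$ its absolute value is at most $1$ plus the
total variation of $V$ on $[0,1]$. This bound is integrable. Indeed,
$L_l(0)\geqslant0$ implies
$L_l(1)-L_l(0)\leqslant c_l+\sup_{0\leqslant v\leqslant1}e^{-J(v)}$, and Doob's
$L^2$ inequality applies to the submartingale $e^{-J}$. The local martingale
therefore has mean zero at $t=1$, which says that
\begin{equation}\label{eq:balance}
 \bigl(\psi_1(x_1)-\kappa_1\bigr)f(x_1)
 =\sum_{l=1}^n(x_l-x_{l+1})\,\E{\int_0^1e^{-Y}\,\td L_l}.
\end{equation}

The variable $x_1$ enters $Y$ only through the term $x_1W_1$. By
\eqref{eq:support}, the expectations on the right of \eqref{eq:balance} do not
depend on $x_1$, so the right side is affine in $x_1$. The left side equals
$(x_1-\theta_1)\,\psi_1[\theta_1,x_1]\,f(x_1)$. An affine function vanishing at
$\theta_1$ is a multiple of $x_1-\theta_1$, so the continuous function
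$x_1\mapsto\psi_1[\theta_1,x_1]\,f(x_1)$ is constant on $\R_+$. Comparing with
its value at $x_1=x_2$ gives
\[
 f(x_1)=\frac{\psi_1[\theta_1,x_2]}{\psi_1[\theta_1,x_1]}\,f(x_2).
\]
If $n=1$, then $x_2=0$ and $f(x_2)=1$. If $n>1$, then $M_1$ cancels from the
exponent in $f(x_2)$, which is thus the left side of \eqref{eq:exact} for the
rates $c_2,\dots,c_n$ and the arguments $x_2,\dots,x_n$. Induction on $n$
finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:convex}}
Let $\varepsilon>0$ and $s:=g^{-1}(a)$. For large $u$ we have
$g_u(s-\varepsilon)<a_u<g_u(s+\varepsilon)$, and so
$|g_u^{-1}(a_u)-s|<\varepsilon$. This is the first claim.

For the second, assume by symmetry that $a\leqslant b$. Slopes are monotone in
both arguments, so for large $u$
\[
 g_u[a-2\varepsilon,\,b-\varepsilon]\leqslant g_u[a_u,b_u]
 \leqslant g_u[a+\varepsilon,\,b+2\varepsilon].
\]
Each bound is a difference quotient at two fixed distinct points, and so it
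converges to the corresponding slope of $g$. Now let $\varepsilon\downarrow0$
and use the continuity of $g[\cdot,\cdot]$. \qed

\end{document}
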